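# Curvature bounds for affine-scaling steps on general cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long the prediction steps of a nonsymmetric interior-point method are when the central path is almost straight. We consider a predictor-corrector scheme based on the primal-dual lifting, with either the standard or the first-order affine-scaling direction, for an arbitrary logarithmically homogeneous self-concordant barrier with parameter $\nu$. With a centering tolerance of order $\nu^{-3/2}$, it reduces the duality gap by a factor $\epsilon\le\frac12$ in $O\big((1+\bar v^{1/2}\bar\chi^{1/4})\ln\frac1\epsilon\big)$ predictions. Here $\bar\chi$ is the mean curvature of the central path, and $\bar v\le\sqrt\nu$ is the mean of the smaller of its primal and dual speeds. We show that the fourth root is sharp for all methods moving along polynomial arcs of bounded degree in a functional neighborhood of fixed size. Thus the square-root dependence on curvature, known from Linear Programming, fails for general barriers. It remains valid for sums of log-determinant barriers and barriers with bounded parameters.

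**Keywords:** conic problems, interior-point methods, self-concordant barriers, primal-dual lifting, affine-scaling direction, curvature of the central path.

## 1 Introduction

**Motivation.** In [7], Nesterov combines the primal-dual lifting of [6] with two prediction directions: the standard affine-scaling direction, and a *first-order* direction that also uses the gradients of both barriers. For each of them the analysis guarantees a short step, and hence $O(\sqrt\nu\ln\frac1\epsilon)$ iterations. That paper leaves open which direction is better, and how to obtain a better bound for easy problems. Behind both points there is a geometric question. *If the central path is almost straight, how long is the prediction step?*

For Linear Programming the answer is classical. Sonnevend, Stoer and Zhao [13], [14] bound the number of predictions by the integral of the square root of a curvature $\chi$ of the path, plus $O(\ln\frac1\epsilon)$. See also [4]. Similar integrals were studied for symmetric cones in [3] and for general cones in [11], where they describe the iteration count asymptotically, as the width of the neighborhood tends to zero. Other refinements of the standard estimate use the length of the primal path [10] or, for symmetric cones, the smaller of the barrier parameters of the two feasible sets [8]. We know of no curvature bound for an arbitrary barrier and a neighborhood of fixed width.

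We prove such a bound, and it has a different exponent. For a predictor-corrector version of the methods of [7], with accurate centering, the number of predictions is

$$O\Big(\big(1+\bar v^{1/2}\bar\chi^{1/4}\big)\ln\tfrac1\epsilon\Big)\ \le\ O\Big(\big(1+(\nu\bar\chi)^{1/4}\big)\ln\tfrac1\epsilon\Big).$$

Since $\bar\chi=O(\nu)$, this never exceeds the standard order, and for large $\nu$ it is smaller whenever $\bar\chi=o(\nu)$.

The fourth root has a simple source. Over a step of local length $R$, the error of the tangent grows as $R^2$, and the local norm that measures this error can grow by another factor $R^2$. We construct a barrier for which both effects occur together. In particular, a path with $\chi\le1$ can require a number of straight steps of order $\nu^{1/4}\ln\frac1\epsilon$ inside a fixed neighborhood, whatever directions are used.

**Contents.** Section 2 defines the speed and the curvature of the central path and bounds the variation of local norms along it. Section 3 describes the scheme and proves the upper bounds. It also shows by an example that, at a fixed centering tolerance, the first-order direction can be much worse than the standard one. Section 4 proves the lower bound.

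**Notation and generalities.** All constants in $O(\cdot)$ are absolute. For a standard self-concordant function $f\in C^3$ with positive definite Hessian, put $\|h\|_x=\langle f''(x)h,h\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. Put $\omega(r)=-r-\ln(1-r)$ and $\omega_*(r)=r-\ln(1+r)$. With $r=\|u-x\|_x$, we have (see [5, Chapter 4])

$$\omega_*(r)\le f(u)-f(x)-\langle f'(x),u-x\rangle\le\omega(r),\tag{1.1}$$

$$(1-r)^2f''(x)\preceq f''(u)\preceq(1-r)^{-2}f''(x),\tag{1.2}$$

$$|f'''(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x.\tag{1.3}$$

The upper bound in (1.1) and both bounds in (1.2) require $r<1$, which implies $u\in\operatorname{dom}f$. We also use

$$\omega_*(r)\ge\tfrac r2-\omega(\tfrac12),\qquad\omega(\tfrac12)<\tfrac14.\tag{1.4}$$

Let $K$ be a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier $F$, and let $F_*(s)=\max_x\{-\langle s,x\rangle-F(x)\}$. Then (see [9, Chapter 2])

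$$F''(x)x=-F'(x),\qquad\|x\|_x^2=\nu,\qquad F'''(x)[x]=-2F''(x).\tag{1.5}$$

If $s=-\mu F'(x)$ with $\mu>0$, then

$$F_*'(s)=-\tfrac1\mu x,\qquad F_*''(s)=\tfrac1{\mu^2}[F''(x)]^{-1},\qquad F(x)+F_*(s)=-\nu-\nu\ln\mu.\tag{1.6}$$

## 2 Speed and curvature of the central path

Consider the problem $\min\{\langle c,x\rangle:Ax=b,\ x\in K\}$, and put $L=\ker A$. Let $\mathcal A$ be the affine space of pairs $z=(x,s)$ with $Ax=b$ and $s\in c+L^\perp$. We assume that $\mathcal A$ meets $\operatorname{int}(K\times K^*)$. The normalized duality gap $m(z)=\langle s,x\rangle/\nu$ is affine on $\mathcal A$.

The central path $z(\mu)=(x(\mu),s(\mu))\in\mathcal A$, $\mu>0$, is defined by $s(\mu)=-\mu F'(x(\mu))$. It is of class $C^2$, and $m(z(\mu))=\mu$. Let $\Psi(z)=F(x)+F_*(s)$, and let $\|\cdot\|_\mu$ be the local norm of $\Psi$ at $z(\mu)$. We use the functional proximity measure

$$\Omega(z)=\Psi(z)+\nu\ln m(z)+\nu,$$

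which is $+\infty$ outside $\operatorname{int}(K\times K^*)$. By (1.6), for strictly feasible $z$ and $r=m(z)/\mu$,

$$\Psi(z)-\Psi(z(\mu))-\langle\Psi'(z(\mu)),z-z(\mu)\rangle=\Omega(z)+\nu(r-1-\ln r).$$

Together with (1.1), this gives

$$z\in\mathcal A,\quad\|z-z(\mu)\|_\mu\le\tfrac12\quad\Longrightarrow\quad\Omega(z)<1.\tag{2.1}$$

Let $f_t(x)=t\langle c,x\rangle+F(x)$. Taking $\mu=m(z)$ in the same identity and dropping the nonnegative dual part, we get

$$f_t(x)-f_t(x(1/t))\le\Omega(z),\qquad t=1/m(z).\tag{2.2}$$

At the point $x=x(\mu)$, put $H=F''(x)$, $p=\mu x'(\mu)$ and $q=x-p$. Differentiating $s=-\mu F'(x)$ gives $s'=Hq$. Thus $p\in L$, $Hq\in L^\perp$, and $\|p\|_x^2+\|q\|_x^2=\nu$. The numbers $\|p\|_x$ and $\|q\|_x$ are the speeds of the primal and dual paths with respect to $\ln\mu$. Define the *speed* and the *curvature* by

$$v(\mu)=\min\{\|p\|_x,\|q\|_x\}\le\sqrt{\nu/2},\qquad\chi(\mu)=\|\mu^2z''(\mu)\|_\mu.$$

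For an interval $I=[\mu_1,\mu_0]$, put

$$\Lambda(I)=\ln\frac{\mu_0}{\mu_1},\qquad\mathcal L(I)=\int_Iv\,\frac{d\mu}\mu,\qquad\mathcal C(I)=\int_I\chi\,\frac{d\mu}\mu.$$

We omit $I$ when it is clear.

**Lemma 1** *We have*

$$\chi=\|F'''(x)[p,q]\|_x^*\le2v(1+v).\tag{2.3}$$

*On any interval $I$, each of $\|p\|_x$ and $\|q\|_x$ varies by at most $\mathcal C/2$, and*

$$\Lambda\mathcal C\le2\mathcal Le^{\mathcal L}(\Lambda+\mathcal L).\tag{2.4}$$

**Proof:**
Differentiating $s=-\mu F'(x)$ twice and using (1.5), we obtain

$$\mu s''+\mu^2Hx''=-2Hp-F'''(x)[p,p]=F'''(x)[p,q]=-2Hq-F'''(x)[q,q].$$

Since $\langle s'',x''\rangle=0$, the norm $\|\cdot\|_x^*$ of the left-hand side equals $\chi$ by (1.6). Now (2.3) follows from (1.3).

Next, $\|p\|_x^2=\langle Hx,p\rangle=\langle c,x'\rangle$ and $\|q\|_x^2=\langle s',x\rangle$. Hence

$$\mu\tfrac d{d\mu}\|p\|_x^2=\langle Hp,\mu^2x''\rangle,\qquad\mu\tfrac d{d\mu}\|q\|_x^2=\langle\mu s'',q\rangle.$$

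So $\|p\|_x$, $\|q\|_x$ and $v$ are locally Lipschitz in $\ln\mu$, with derivatives bounded by $\chi/2$ almost everywhere. This proves the second claim.

By (2.3), it also follows that $\ln(1+v)$ varies on $I$ by at most $\mathcal L$. Therefore

$$\Lambda\mathcal C\le2\mathcal L\Lambda\max_I(1+v)\le2\mathcal Le^{\mathcal L}\Lambda\min_I(1+v)\le2\mathcal Le^{\mathcal L}(\Lambda+\mathcal L).\qquad\square$$

Repeated use of (1.2) allows the local norms to change exponentially with the length of a curve. Convexity gives a much better estimate in our situation.

**Lemma 2** *Let $f$ be standard self-concordant, $u,w\in\operatorname{dom}f$, and $J=\langle f'(u)-f'(w),u-w\rangle$. Then $\|h\|_w\le(4J+2)\|h\|_u$ for all $h$.*

**Proof:**
Let $D(y)=f(y)-f(w)-\langle f'(w),y-w\rangle$. By convexity, $D(u)\le J$. If $\|h\|_u=\frac12$, then (1.1) gives $D(u+h)+D(u-h)\le2J+2\omega(\frac12)$. By (1.1) and (1.4),

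$$\|h\|_w\le\tfrac12\|u+h-w\|_w+\tfrac12\|u-h-w\|_w\le2J+4\omega(\tfrac12)\le2J+1.\qquad\square$$

Let $G(I)$ be the largest ratio $\|h\|_\mu/\|h\|_\xi$ over $\mu,\xi\in I$ and $h\ne0$.

**Lemma 3** *If $\Lambda\le\ln2$ and $\Lambda\mathcal C\le1$, then $G\le10(1+\mathcal L)^2$.*

**Proof:**
At some point of $I$ we have $v\le\mathcal L/\Lambda$. Suppose first that $v=\|p\|_x$ there. By Lemma 1, $\Lambda\max_I\|p\|_x\le\mathcal L+\frac12$. For $\xi<\mu$ in $I$,

$$\begin{aligned}\langle F'(x(\mu))-F'(x(\xi)),x(\mu)-x(\xi)\rangle&=\big(\tfrac1\xi-\tfrac1\mu\big)\langle c,x(\mu)-x(\xi)\rangle\\&\le\tfrac{(\mu-\xi)^2}{\mu\xi}\max_I\|p\|_x^2\ \le\ 1.05\,(\mathcal L+\tfrac12)^2.\end{aligned}$$

Here we used $4\sinh^2(\Lambda/2)\le1.05\Lambda^2$ for $\Lambda\le\ln2$. By Lemma 2, the primal local norms on $I$ differ by a factor of at most $5(1+\mathcal L)^2$. By (1.6), the dual ones differ by at most twice this factor.

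If $v=\|q\|_x$ at the chosen point, we apply the same argument to $F_*$, using $\|q\|_x^2=\langle s',x\rangle$. $\square$

## 3 Long-step IPM

We recall the objects of [7]. Let $t>0$, and let $u$ be strictly primal feasible. Let $\delta\in L$ be the Newton direction for $f_t$ at $u$, and put $\lambda_t(u)=\|\delta\|_u$ and $B=\frac1tF''(u)$. The *primal-dual lifting* of $u$ is the point $\hat z\in\mathcal A$ with

$$\hat x=u-\delta,\qquad\hat s=B\hat x.$$

For a right-hand side $g$, let $\delta z(g)=(\delta x(g),\delta s(g))\in L\times L^\perp$ be the solution of $\delta s+B\delta x=g$. The *standard direction* is $\delta z(\hat s)$. The *first-order direction*, with parameter $\rho\ge\sqrt\nu$, is $\delta z(g_*)$, where

$$g_*=\frac{\nu+\rho}{\langle\hat s,\hat x\rangle}\hat s+F'(\hat x)-g_0,\qquad g_0=\delta s\big(F'(\hat x)-BF_*'(\hat s)\big).$$

If $\lambda_t(u)\le\beta<1$, then $\|F'(\hat x)-BF_*'(\hat s)\|_u^*\le\frac{2\beta^2}{1-\beta}$ by [7, (2.13)]. The same bound holds for $g_0$, which is an orthogonal projection of this vector.

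Fix either direction. We parametrize the line through $\hat z$ in this direction as $\ell(\mu)$, where $m(\ell(\mu))=\mu$.

**Lemma 4** *There are absolute constants $\beta_0>0$ and $c_1\ge1$ with the following property. If $\lambda_t(u)\le\beta\le\beta_0$, then $\ell$ is well defined, and for $\mu_0=1/t$ and any $I=[\mu_1,\mu_0]$,*

$$\|\ell(\mu_1)-z(\mu_1)\|_{\mu_1}\le G\cdot\big[\Lambda\mathcal C+c_1\beta(1+\Lambda\sqrt\nu)\big].\tag{3.1}$$

**Proof:**
After rescaling $c$, we may assume $t=\mu_0=1$. Write $\bar z=(\bar x,\bar s)=z(1)$ and $H=F''(\bar x)$. In the $O(\cdot)$ terms, vectors are measured in the local norms at $\bar z$.

We have $\|u-\bar x\|_u\le\frac\beta{1-\beta}$ (see [5, Section 4.1]). By (1.2), $B$ lies between $(1\pm O(\beta))H$, and both $F'(u)$ and $F'(\hat x)$ equal $-\bar s+O(\beta)$. Since $\hat s=-F'(u)-B\delta$, we get $\hat z=\bar z+O(\beta)$.

The tangent $z'(1)=(p,Hq)$ equals $\delta z(\bar s+(B-H)p)$. The map $g\mapsto\delta z(g)$ is an isometry in the norms defined by $B$. Hence

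$$\delta z(g)=z'(1)+O(\beta\sqrt\nu)\qquad\text{whenever}\quad g=\bar s+O(\beta\sqrt\nu).$$

This applies to $g=\hat s$. Further, $\langle\hat s,\hat x\rangle=\nu+O(\beta\sqrt\nu)$, so

$$g_*=\big(1+\tfrac\rho\nu\big)(\bar s+O(\beta))-\bar s+O(\beta).$$

Since $\rho\ge\sqrt\nu$, it also applies to $g=\frac\nu\rho g_*$. In both cases the line has a direction vector $d=z'(1)+O(\beta\sqrt\nu)$, and $\|z'(1)\|_1=\sqrt\nu$.

The linear part of $m$ on $L\times L^\perp$ has norm at most $\sqrt{2/\nu}$ and equals $1$ on $z'(1)$. So it equals $1+O(\beta)$ on $d$, and $m(\hat z)=1+O(\beta/\sqrt\nu)$. Thus $\ell$ is well defined for small $\beta_0$, and

$$\ell(1)=\bar z+O(\beta),\qquad\ell'=z'(1)+O(\beta\sqrt\nu).$$

Let $T(\mu)=\bar z+(\mu-1)z'(1)$. Since $1-\mu_1\le\Lambda$, we have proved that

$$\|\ell(\mu_1)-T(\mu_1)\|_{\mu_1}\le Gc_1\beta(1+\Lambda\sqrt\nu).$$

Finally, Taylor's formula gives

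$$\|z(\mu_1)-T(\mu_1)\|_{\mu_1}\le G\int_I\frac{\xi-\mu_1}\xi\,\chi(\xi)\,\frac{d\xi}\xi\le G\Lambda\mathcal C.\qquad\square$$

From now on we assume $c_1\beta_0\le\frac1{320}$. Consider the following scheme.

**0. Initialization.** Choose $\beta\in(0,\beta_0]$ and $z_0\in\mathcal A$ with $\Omega(z_0)\le1$. For $k\ge0$, repeat the next three stages.

**1. Primal correction.** Put $\mu_k=m(z_k)$ and $t=1/\mu_k$. Starting from $x_k$, apply the damped Newton method to $f_t$ until $\lambda_t(u)\le\beta$.

**2. Lifting.** Compute $\hat z$ and either of the two directions. Let $\ell_k$ be the resulting line.

**3. Prediction.** Let $\mu_{k+1}$ be the smallest $\mu\ge\mu_k/2$ such that $\Omega\le1$ on $\ell_k([\mu,\mu_k])$. Put $z_{k+1}=\ell_k(\mu_{k+1})$.

This differs from the potential-reduction scheme of [7] in two ways. We keep $t$ fixed during the correction, and we control the step by the proximity measure, in the path-following manner of [6]. By (2.2) and the standard analysis of the Newton method [5, Section 4.1], each correction takes $O(\ln\ln\frac1\beta)$ Newton steps.

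Fix $\epsilon\in(0,\frac12]$, and let $N$ be the first index with $\mu_N\le\epsilon\mu_0$. For $I=[\epsilon\mu_0,\mu_0]$, define the means

$$\bar v=\mathcal L(I)/\Lambda(I),\qquad\bar\chi=\mathcal C(I)/\Lambda(I).$$

**Theorem 1** *For every $\nu$-logarithmically homogeneous self-concordant barrier and either direction, the above scheme satisfies*

$$N=O\Big(\Big[1+\beta^{1/3}\sqrt\nu+\min\big\{\bar v,\ \bar v^{1/2}\bar\chi^{1/4}\big\}\Big]\ln\tfrac1\epsilon\Big).\tag{3.2}$$

*For $\beta=\beta_0\nu^{-3/2}$, the term containing $\nu$ can be omitted, and each correction takes $O(\ln\ln(\nu+16))$ Newton steps.*

**Proof:**
Let $\Lambda_k,\mathcal L_k,\mathcal C_k,G_k$ refer to $I_k=[\mu_{k+1},\mu_k]$. For $k\le N-2$, these intervals lie in $I$ and do not overlap.

There are $O(\ln\frac1\epsilon)$ iterations with $\Lambda_k=\ln2$. At any other iteration, $\Omega(z_{k+1})=1$. Then (2.1) and (3.1) give

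$$G_k\big[\Lambda_k\mathcal C_k+c_1\beta(1+\Lambda_k\sqrt\nu)\big]\ge\tfrac12.\tag{3.3}$$

Suppose first that $\Lambda_k\mathcal C_k(1+\mathcal L_k)^2<\frac1{40}$. Then Lemma 3 applies, and $G_k\Lambda_k\mathcal C_k<\frac14$. Since $\mathcal L_k\le\Lambda_k\sqrt\nu$, inequality (3.3) implies

$$40c_1\beta(1+\Lambda_k\sqrt\nu)^3\ge1.$$

As $40c_1\beta\le\frac18$, we get $\Lambda_k\sqrt\nu\ge1$, and therefore $320c_1\beta(\Lambda_k\sqrt\nu)^3\ge1$. The number of such iterations is $O(\beta^{1/3}\sqrt\nu\ln\frac1\epsilon)$.

Now suppose that $\Lambda_k\mathcal C_k(1+\mathcal L_k)^2\ge\frac1{40}$. By (2.4), $2\mathcal L_ke^{\mathcal L_k}(1+\mathcal L_k)^3\ge\frac1{40}$, which forces $\mathcal L_k\ge\frac1{100}$. So there are $O(\mathcal L(I))$ such iterations. Moreover, for each of them $\Lambda_k\mathcal C_k\mathcal L_k^2$ exceeds a positive absolute constant. By Hölder's inequality,

$$\sum_{k\le N-2}\big(\Lambda_k\mathcal C_k\mathcal L_k^2\big)^{1/4}\le\big(\Lambda(I)\,\mathcal C(I)\,\mathcal L(I)^2\big)^{1/4}=\bar v^{1/2}\bar\chi^{1/4}\ln\tfrac1\epsilon.$$

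This gives the second bound on their number. $\square$

The motivating class in [7] is Separable Optimization, where $K$ is a product of cones with small barrier parameters. For this class the square-root law survives, with no further assumption on the individual barriers.

**Theorem 2** *Let $K=K_1\times\dots\times K_r$ and $F(x)=\sum_iF_i(x_i)$. Assume that each $F_i$ either has parameter at most $\hat\nu$, where $\hat\nu\ge1$, or is the barrier $-\ln\det$ of a symmetric cone. Then the above scheme, with either direction, satisfies*

$$N=O\Big(\big[\hat\nu^{1/2}+\beta\sqrt\nu+\hat\nu^{1/4}\bar\chi^{1/2}\big]\ln\tfrac1\epsilon\Big).\tag{3.4}$$

**Proof:**
For $h\ne0$ in the $i$th factor, we claim that

$$\Big|\mu\frac d{d\mu}\ln\|h\|_{x_i(\mu)}\Big|=\frac{|F_i'''(x_i)[p_i,h,h]|}{2\|h\|_{x_i}^2}\le\hat\nu^{1/2}+\hat\nu^{1/4}\chi^{1/2}.\tag{3.5}$$

If $F_i$ has parameter $\nu_i\le\hat\nu$, then (1.5) and (2.3) give

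$$\|p_i\|_{x_i}^2+\|q_i\|_{x_i}^2=\nu_i+F_i'''(x_i)[p_i,q_i,x_i]\le\hat\nu+\hat\nu^{1/2}\chi,$$

and (3.5) follows from (1.3).

If $F_i=-\ln\det$, we move $x_i$ to the unit $e$ of the Jordan algebra by an automorphism of $K_i$. Then $F_i'''(e)[p_i,q_i]=-2p_i\circ(e-p_i)$. By (2.3), every eigenvalue $\theta$ of $p_i$ satisfies $2|\theta(1-\theta)|\le\chi$, so $|\theta|\le1+\chi^{1/2}$. The fraction in (3.5) is at most the largest $|\theta|$. This proves the claim.

Integrating (3.5) and using (1.6) for the dual norms, we obtain

$$G_k\le2\exp\big(\hat\nu^{1/2}\Lambda_k+\hat\nu^{1/4}(\Lambda_k\mathcal C_k)^{1/2}\big).$$

At each iteration, either $\Lambda_k=\ln2$, or this exponent exceeds $1$, or (3.3) holds with $G_k<6$. In all three cases the quantity

$$(\hat\nu^{1/2}+\beta\sqrt\nu)\Lambda_k+\hat\nu^{1/4}(\Lambda_k\mathcal C_k)^{1/2}$$

exceeds a positive absolute constant. It remains to sum over $k\le N-2$ and apply the Cauchy–Schwarz inequality. $\square$

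With the standard direction, the dual barrier can be avoided. Replace the test $\Omega(z)\le1$ by the test $x\in\operatorname{int}K$, $\|s/m(z)+F'(x)\|_x^*\le\frac12$, of the type used in [12]. This test implies $\lambda_{1/m(z)}(x)\le\frac12$. By (1.2), it holds strictly within local distance $\frac1{10}$ of $z(m(z))$. So both proofs go through with different absolute constants.

For a small tolerance, the two directions have the same guarantees. For a fixed tolerance, their steps can be very different.

**Example.** Let $K=R^\nu_+$ with even $\nu$ and the logarithmic barrier. We minimize $\sum_{i\le\nu/2}x^{(i)}$ subject to $x^{(i)}=1$ for $i>\nu/2$. Here $\chi\equiv0$. Take $t=1$ and $u=(1+\lambda,1,\dots,1)$ with $0<\lambda\le\frac14$. Then

$$\lambda_t(u)=\lambda,\qquad\hat x=((1+\lambda)^2,1,\dots,1),\qquad\hat s=(1,\dots,1).$$

Along $\hat z-\alpha\,\delta z(\hat s)$, all products $x^{(i)}s^{(i)}$ are multiplied by $1-\alpha$. Hence $\Omega$ stays constant, and the ray ends at the solution.

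For the first-order direction, $g_0=0$ and $\delta x^{(1)}\ge(1+\lambda)^2-1$. Feasibility of $\hat z-\alpha\,\delta z(g_*)$ therefore requires $\alpha\le1/\lambda$. The gap decreases by $\alpha\langle g_*,\hat x\rangle=\alpha\rho$. For $\rho=\sqrt\nu$, this is a fraction of at most $1/(\lambda\sqrt\nu)$ of the gap.

## 4 Lower bound for the number of predictions

We now show that no choice of direction improves the fourth root. As in [1], we count the pieces of an arbitrary curve in a neighborhood of the path. We allow polynomial arcs, in order to include curve searches such as those in [2].

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\Gamma\ge1$, $\nu$ and $\chi_*$ satisfy*

$$C\,\Gamma/\nu\le\chi_*\le\nu/(20\Gamma).$$

*Then the cone $K=\{x\in R^3:x_1\ge0,\ |x_3|\le x_2\}$ has a $\nu$-logarithmically homogeneous self-concordant barrier such that, for the problem $\min\{x_1:x_2=1,\ x\in K\}$:*

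1. *$\chi(\mu)\le\chi_*$ for all $\mu>0$.*
2. *On every continuous arc in $\{z\in\mathcal A:\Omega(z)\le\Gamma\}$ whose primal part is polynomial of degree at most $d$, where $d\ge1$, the function $\ln m(z)$ varies by at most $Cd\,(\Gamma/(\nu\chi_*))^{1/4}$.*

The construction uses a valley whose width changes by a factor of order $R^2$ over a distance of order $R$. Define on $R^2$

$$\phi(w,y)=\min_{\zeta>|y|}\Theta(w,y,\zeta),\qquad\Theta=\tfrac12(\zeta-w)^2-\ln(\zeta^2-y^2).$$

We write $\|h\|_\phi$ for its local norm at the current point.

**Lemma 5** *The function $\phi$ is smooth, standard self-concordant and even in $y$. Let $R\ge1$. For $|w|\le R$ and $|y|\le2R$, with $|h|$ the Euclidean norm,*

$$|\phi'[h]|=O(R|h|),\qquad\|h\|_\phi=O(R|h|),\qquad|\phi'[h]|=O(R\|h\|_\phi).\tag{4.1}$$

*Moreover,*

$$\phi_{yy}(w,0)\le8/R^2\ \text{ for }w\ge R/2,\qquad\phi_{yy}(-R,0)\ge R^2/2.\tag{4.2}$$

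**Proof:**
The minimizer $\zeta(w,y)$ is smooth and even in $y$. It satisfies

$$\zeta-w=\frac1{\zeta-y}+\frac1{\zeta+y}.\tag{4.3}$$

For $h\in R^2$ put $\bar h=(h,\zeta'[h])$. Differentiating $\Theta_\zeta=0$ shows that $\bar h$ is $\Theta''$-orthogonal to the $\zeta$-axis. Hence the first three derivatives of $\phi$ along $h$ equal those of $\Theta$ along $\bar h$. Since $\Theta$ is standard self-concordant, so is $\phi$.

The same orthogonality and (4.3) give

$$\|h\|_\phi^2\le\Theta''[(h,0),(h,0)]\le h_w^2+(\zeta-w)^2h_y^2.$$

Also $|\phi_y|\le|\phi_w|=\zeta-w$, and $|\phi'[h]|=|\Theta'[\bar h]|\le(\zeta-w+\sqrt2)\|h\|_\phi$. By (4.3), either $\zeta\le|y|+1$ or $\zeta-w\le2$. So $\zeta-w\le4R$ in the stated region, which proves (4.1).

At $y=0$ we have $\phi_{yy}=2/\zeta^2$ and $\zeta(\zeta-w)=2$. Thus $\zeta>w$, and $\zeta\le2/R$ when $w=-R$. This proves (4.2). $\square$

We open and close this valley periodically, and we move its floor only while it is wide. Fix a smooth $4\pi$-periodic function $\psi$ with $|\psi|\le1$ and

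$$\psi(\sigma)=(-1)^j\quad\text{for }\sigma\in[2\pi j+\tfrac\pi3,\ 2\pi j+\tfrac{5\pi}3],\quad j\in\mathbb Z.$$

Let $\kappa\ge1$ and $R^2\ge10\Gamma$. Put $\gamma=5\Gamma/R^2\le\frac12$, $a=a(\sigma)=\gamma\psi(\sigma)$ and $W(\eta)=-\ln(1-\eta^2)$. For $|\eta|<1$, define

$$\Phi(\sigma,\eta)=\big[\phi(R\cos\sigma,R(\eta-a))-\phi(R\cos\sigma,0)\big]+\big[W(\eta)-W(a)-W'(a)(\eta-a)\big].$$

Both brackets are nonnegative and vanish for $\eta=a(\sigma)$. Hence the gradient of $\Phi$ also vanishes there.

**Lemma 6** *There are absolute constants $C_0,C_1,M\ge1$ such that, with $n=C_0\kappa^2R^2$ and*

$$\bar F(x_1,\eta)=-n\ln x_1+\Phi(\kappa\ln x_1,\eta),$$

*the function $M\bar F$ is a self-concordant barrier for $\{x_1\ge0,\ |\eta|\le1\}$ with parameter $C_1\kappa^2R^2$.*

**Proof:**
We differentiate along a line with direction $(h_1,h_\eta)$, and put $\tau=\kappa R|h_1|/x_1$. Since $\kappa\ge1$, any function of $\sigma=\kappa\ln x_1$ with three bounded derivatives has $j$th derivative $O((\tau/R)^j)$ along the line, for $j=1,2,3$.

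Let $\xi=(R\cos\sigma,R(\eta-a))$. It lies in the region of Lemma 5. As $\eta$ is affine along the line, $|\xi''|=O(\tau^2/R)$ and $|\xi'''|=O(\tau^3/R)$. Put $P=\|\xi'\|_\phi$. By (4.1),

$$\begin{aligned}(\phi\circ\xi)'&=O(RP),\\(\phi\circ\xi)''&=P^2+\phi'[\xi'']=P^2+O(\tau^2),\\(\phi\circ\xi)'''&=\phi'''[\xi',\xi',\xi']+3\phi''[\xi',\xi'']+\phi'[\xi''']=O(P^3+P\tau^2+\tau^3).\end{aligned}$$

The same formulas apply to $\phi(R\cos\sigma,0)$. There the analogue of $P$ is at most $\tau$, because $\phi_{ww}\le1$.

The term $W(a)+W'(a)(\eta-a)$ is affine in $\eta$. Its coefficients are functions of $\sigma$ that are bounded together with three derivatives. So its $j$th derivative along the line is $O(\tau^j+\tau^{j-1}|h_\eta|)$.

Put $Q=C_0\tau^2+P^2+W''(\eta)h_\eta^2$, and note that $W''\ge2$. Adding the contributions of $-n\ln x_1$ and $W(\eta)$, we get

$$\bar F'=O(\sqrt{nQ}),\qquad\bar F''=Q+O(\tau^2+\tau|h_\eta|),\qquad\bar F'''=O(Q^{3/2}),$$

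with constants independent of $C_0\ge1$. Since $\tau^2+\tau|h_\eta|\le2Q/\sqrt{C_0}$, a large $C_0$ ensures $\bar F''\ge Q/2$. Then $M\bar F$ satisfies both defining inequalities of a self-concordant barrier, for suitable $M$ and $C_1$. Finally, $\bar F$ tends to infinity at the boundary. $\square$

**Proof of Theorem 3:**
We use the following fact [9, Proposition 5.1.4]. If $f$ is a $\vartheta$-self-concordant barrier for a closed convex domain, then $400[f(x/\theta)-2\vartheta\ln\theta]$ is an $800\vartheta$-logarithmically homogeneous self-concordant barrier for its closed conic hull. Applied to $M\bar F$, it gives the barrier

$$F(x)=-n_1\ln x_1-n_2\ln x_2+400M\,\Phi\Big(\kappa\ln\frac{x_1}{x_2},\frac{x_3}{x_2}\Big)$$

for $K$. Here $n_1=400Mn$, and the parameter is $n_1+n_2=C_2\kappa^2R^2$ with $C_2=800C_1$. We are free to enlarge $C_1$, and this changes only $n_2$.

*Curvature.* Since the gradient of $\Phi$ vanishes for $\eta=a(\sigma)$, the central path is

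$$x(\mu)=\big(n_1\mu,\ 1,\ a(\kappa\ln(n_1\mu))\big),\qquad s(\mu)=(1,\ n_2\mu,\ 0).$$

Thus $s''=0$ and $\mu^2x''=(0,0,\kappa^2a''-\kappa a')$. This vector is nonzero only when $\cos\sigma\ge\frac12$. At such points of the path, (4.2) gives $\Phi_{\eta\eta}\le8+W''(\frac12)$. Therefore

$$\chi\le C_3\,\gamma\kappa^2$$

with an absolute constant $C_3$ that does not depend on $C_1$. We may assume $C_2\ge C_3$. Now choose

$$R=\Big(\frac{5\Gamma\nu}{\chi_*}\Big)^{1/4},\qquad\kappa=C_2^{-1/2}\Big(\frac{\nu\chi_*}{5\Gamma}\Big)^{1/4}.$$

For $C\ge5C_2^2$, the hypotheses give $R^2\ge10\Gamma$ and $\kappa\ge1$. Also $C_2\kappa^2R^2=\nu$ and $C_2\gamma\kappa^2=\chi_*$. This proves the first claim.

*Arcs.* Let $\Omega(z)\le\Gamma$. Put $r=x_1/(n_1m(z))$ and $\sigma=\kappa\ln x_1$. By (2.2),

$$n_1(r-1-\ln r)+400M\,\Phi(\sigma,x_3)\le\Gamma.$$

Since $n_1\ge10\Gamma\kappa^2$, it follows that

$$|\ln r|\le1/\kappa,\qquad\Phi(\sigma,x_3)\le\Gamma.\tag{4.4}$$

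Suppose that $\sigma=(2j+1)\pi$. Then $\cos\sigma=-1$ and $a=(-1)^j\gamma$. By (1.1) and (4.2),

$$\omega_*\big(R^2|x_3-a|/\sqrt2\big)\le\Phi(\sigma,x_3)\le\Gamma.$$

By (1.4), $|x_3-a|\le\sqrt2(2\Gamma+\frac12)/R^2<\gamma$. So $x_3$ is nonzero and has the sign $(-1)^j$.

If $\sigma$ varied along the arc by $2\pi(d+2)$ or more, the arc would pass in order through $d+2$ consecutive odd multiples of $\pi$. Then $x_3$ would change sign $d+1$ times, which is impossible for a polynomial of degree at most $d$. By (4.4), the function $\ln m(z)$ therefore varies by at most

$$\frac{2\pi(d+2)+2}\kappa\le\frac{21d}\kappa.$$

This is the second claim, for $C$ large enough. $\square$

Take $\Gamma=d=1$. On this problem the scheme of Section 3, and any other method making straight steps in $\{\Omega\le1\}$, needs at least $C^{-1}(\nu\chi_*)^{1/4}\ln\frac1\epsilon$ steps. Since $\bar v\le\sqrt\nu$ and $\bar\chi\le\chi_*$, this matches Theorem 1 with $\beta=\beta_0\nu^{-3/2}$ up to an absolute factor, throughout the range $C/\nu\le\chi_*\le\nu/20$. For $\chi_*=1$, the integral $\int\sqrt\chi\,\frac{d\mu}\mu$ is at most $\ln\frac1\epsilon$, while the number of steps grows as $\nu^{1/4}\ln\frac1\epsilon$. So the curvature bound of Linear Programming does not extend to general barriers.

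Two restrictions should be kept in mind. First, the barrier in Theorem 3 is built for the purpose, and its parameter is far from optimal for its cone. Particular barriers for large indecomposable cones may still obey the square-root law. Second, the lower bound concerns methods that stay in $\{\Omega\le\Gamma\}$. An unrestricted line search on the potential of [7] can leave this set, and we do not know whether such excursions can beat the fourth root in the total number of Newton steps.
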